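\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Om}{\Omega}
\newcommand{\Fb}{\check F}
\newcommand{\Fm}{F^{\mathrm M}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rim}{rim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Exponential Accuracy of Planar Kikuchi Approximations\\
for Unfrustrated Pirogov--Sinai Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider lattice spin systems at sufficiently low temperature $T$, whose
hamiltonian is a small finite range perturbation of an unfrustrated one with
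finitely many ground states. In the plane, we prove that the global minimum of
the Bethe--Kikuchi free energy on large $L\times L$ regions differs from the true
free energy by at most $\e^{-cL/T}$ per site. The bound is uniform in the
perturbation and holds at phase coexistence, so that in this regime the phase
diagram of the cluster variation method converges exponentially fast. On a large
torus, with $L$ much greater than the logarithm of the volume, the total error tends
to the logarithm of the number of pure phases. The exponential bound also holds in
every dimension $d\geq2$ for the convex Markov entropy relaxation.
\end{abstract}

\section*{Introduction}

Local approximations of free energy are most needed where a system has several
phases to choose from. The cluster variation method, which Kikuchi built on the
work of Bethe \cite{Bethe,Kikuchi}, has served for decades to draw the phase
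diagrams of alloys and magnets \cite{Pelizzola}. Given a collection $X$ of regions
with M\"obius numbers $c_\alpha$, it minimises
\[ \Fb(q)=\E_q[H]-\sum_{\alpha\in X}c_\alpha\,S(q_\alpha) \]
over families $(q_\alpha)$ of local probabilities that agree on intersections.
The interior critical points of $\Fb$ are the fixed points of generalised Belief
Propagation \cite{YFW}, a correspondence which Peltre has put in homological form
\cite{Peltre19}. The method rests on the expectation, stated in \cite{Peltre19},
that the error becomes small when the regions are large. We quantify this
expectation in ordered phases.

We take $H=\sum_v(h^0_v+u_v)/T$ on a discrete torus $\Om$, where $h^0$ and $u$ are
translation invariant energies of finite range. We assume that $h^0\geq0$ vanishes
everywhere on a finite, non-empty set of configurations of $\Z^d$, and only on those.
This includes the Ising ferromagnet and antiferromagnet, the Potts ferromagnets, and
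the Blume--Capel model at its triple point. The perturbation $u$ is small and need
not respect any spin symmetry. Let $f$ be the true free energy per site. For $d=2$,
low enough $T$, and $X$ generated by the $L\times L$ squares with $L$ large, we prove:
\[ \Big|\,\frac{\min\Fb}{|\Om|}-f\,\Big|\;\leq\;\e^{-cL/T} \]
uniformly in $u$ and in the size of the torus, whose side is a multiple of the
period of the ground states (theorem \ref{thm:bethe}). The approximate and exact
equations of state, coexistence plateaux included, are then exponentially close
(corollary \ref{cor:diagram}). The total error need not vanish: for large tori and
$L\gg\ln|\Om|$ it tends to $\ln k$, where $k$ is the number of pure phases
(corollary \ref{cor:total}). The main step is the same exponential bound, in every
dimension $d\geq2$, for the convex functional of Poulin and Hastings \cite{PH}
with the lexicographic order (theorem \ref{thm:markov}).

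Schlijper proved the convergence of suitable planar hierarchies of cluster
approximations \cite{Sch83,Sch84}. Exponential convergence away from criticality is
observed numerically on strips \cite{Votyakov}, and is mentioned for the Ising
model in \cite{Peltre23} with reference to Schlijper, but we know of no proof of
such a rate in ordered phases. The closest result is that of Scalet {\it et al.}
\cite{Scalet}. They prove exponential accuracy of the convex functional, also for
quantum systems, when the marginals of the Gibbs state have exponentially decaying
effective interactions, and they verify this in one dimension and for a class of
high temperature models. At low temperature, exponentially convergent schemes were
obtained by expanding around a chosen ground state \cite{ABMP,HPR}. These do not
control a minimum over all consistent families.

There are two obstacles. First, conditional probabilities of a low temperature
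state may depend strongly on distant spins, as in Schonmann's example
\cite{Schonmann}, so that a uniform decay of effective interactions cannot be
expected. Second, a consistent family $q$ need not come from any global
probability, so that inequalities between global observables cannot be integrated
against it.

We meet the first obstacle in section 1, by proving that conditional probabilities
are exponentially local on sparse configurations. This is in the spirit of the
restoration of Gibbsianness \cite{BKL,DS}. It uses the contour models with
parameters of Pirogov and Sinai \cite{PS} and the exchange argument of van den Berg
\cite{vdB}. We meet the second in section 2. A local rule removes from any
configuration a set of contours whose entropy is much smaller than their energy,
and leaves a sparse remainder. On that remainder we construct a flux which turns
the conditional log-likelihoods into the hamiltonian, up to small local errors.
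Since consistent families annihilate boundaries \cite{Peltre19}, this gives a bound
valid for all of them.

Our results concern the value of the minimum and its minimisers. We do not prove
that Belief Propagation finds them, we do not reach the critical temperature, and
we claim no lower bound on $\Fb$ itself when $d\geq3$.

\section{Local and Geometric Structures}

\subsection{Statistical System}

\subsubsection{Regions.}

Fix $d\geq2$ and a finite set $E$ of spin values. Distances are taken in the
supremum norm, and $B_r(v)$ is the ball of radius $r$ around $v$. Let
$\Om=(\Z/N\Z)^d$ with $N\geq3L$ and $L\geq2$. The collection $X$ consists of the
empty set and of all boxes whose sides have at most $L$ sites. It is closed under
intersection.

The M\"obius numbers are defined by $\sum_{\alpha\supseteq\beta}c_\alpha=1$ for all
$\beta\in X$. A non-empty box has $c_\alpha=(-1)^j$ if $j$ of its sides have $L-1$
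sites and the others have $L$, and has $c_\alpha=0$ otherwise. For $\beta\in X$ and
any function $\psi$ on the subregions of $\beta$:
\begin{equation}\label{eq:mobius}
\sum_{\alpha\in X}c_\alpha\,\psi(\alpha\cap\beta)=\psi(\beta)
\end{equation}
as one sees by writing $\psi(\beta')=\sum_{\beta''\subseteq\beta'}\psi'(\beta'')$.

\subsubsection{Consistent Fields.}

Let $\Gamma$ be the polytope of consistent fields. These are the families of
probabilities $q_\alpha$ on $E^\alpha$ such that $q_\beta$ is the marginal of
$q_\alpha$ whenever $\beta\subseteq\alpha$. We allow $q_\alpha$ to vanish.
A function of $x\in E^\Om$ is local if it depends only on the spins of one region.
A field $q\in\Gamma$ gives a law to every local function. We write $S$ for the
resulting entropies and $\E$ for expectations, extended linearly to sums of local
observables.

Two families of local observables with the same global sum differ by a boundary
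$\partial\varphi$ \cite[theorem 2 and corollary 1]{Peltre19}, and consistent fields
vanish on boundaries. Hence global {\it identities} between sums of local
observables may be integrated against $q$. Every {\it inequality} that we integrate
will be a sum of inequalities, each taking place within one region.

\subsubsection{Free Energies.}

Let $h$ be an observable on $B_{r_0}(0)$, with $2r_0<L$, and let $h_v$ be its
translate to $v$. The temperature is absorbed in $h$. We put:
\[ H=\sum_{v\in\Om}h_v,\qquad Z_\Om=\sum_x\e^{-H(x)},\qquad
f=-\lim_{N\to\infty}\frac{\ln Z_\Om}{|\Om|} \]
Order $\Z^d$ lexicographically, the first coordinate being the most significant.
The local past $P_r(v)=\{w\in B_r(v):w<v\}$ is carried to the torus by translation.
With $r=\lfloor(L-1)/2\rfloor$, the Bethe--Kikuchi and Markov free energies of
$q\in\Gamma$ are:
\[ \Fb(q)=\E H-\sum_{\alpha\in X}c_\alpha S(x_\alpha),\qquad
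\Fm(q)=\E H-\sum_{v\in\Om}S\big(x_v\mid x_{P_r(v)}\big) \]
The second is convex. In the plane it bounds the first from below.\footnote{Comparing
cluster entropies with conditional entropies goes back to Schlijper \cite{Sch84}.}

\begin{prop}\label{prop:compare}
If $d=2$, then $\Fb\geq\Fm$ on $\Gamma$.
\end{prop}

\begin{proof}
For $v=(i,j)$ and $m,n\geq0$ with $m+n<L$, let $\phi_v(m,n)$ be the entropy of
$x_v$ given the earlier spins of $[i-L+1,i]\times[j-m,j+n]$. It is non-increasing
in $m$ and in $n$. Applying the chain rule along the last column of each rectangle
of width $L$ gives:
\[ \sum_\alpha c_\alpha S(x_\alpha)=\sum_v\Big[\sum_{m+n=L-1}\phi_v(m,n)
-\sum_{m+n=L-2}\phi_v(m,n)\Big] \]
Match the index $(m,n)$ of the first inner sum with $(m-1,n)$ if $m>r$, and with
$(m,n-1)$ if $m<r$. Each index of the second sum is used once, and each matched
difference is at most $0$. The remaining term $\phi_v(r,L-1-r)$ is at most
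$S(x_v\mid x_{P_r(v)})$.
\end{proof}

\subsection{Ground States and Contours}

\subsubsection{Unfrustrated Energies.}

From now on $h=(h^0+u)/T$, where $h^0$ and $u$ are observables on $B_{r_0}(0)$,
and we assume:\footnote{This is the criterion of Holszty\'nski and Slawny \cite{HS}
for the Peierls condition.}
\begin{itemize}
\item[(H)] $h^0\geq0$, and the set $\G$ of configurations $a\in E^{\Z^d}$ such that
$h^0_v(a)=0$ for all $v$ is finite and non-empty.
\end{itemize}
Translations permute $\G$, so the ground states have a common period $p$ in each
direction. We take $N$ to be a multiple of $p$. The letters $C$ and $c$ denote
positive constants which depend only on $d,E,r_0,h^0$ and may change from line to line.

Given $R\geq p$, a site $v$ is $a$-correct for $x$ if $x=a$ on $B_R(v)$, and $a$ is
then its label. A site with no label is a defect. Correct sites at distance one have
the same label. We first choose a good representative of the homology class of $h$.

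\begin{prop}\label{prop:energy}
There are $R\geq p$ and $\rho>0$, depending only on $h^0$ and $r_0$, with the following
property. Put $\tau=\rho/T$ and let $\|u\|_\infty\leq\rho$. Then $h$ differs by
differences of translates from an observable $e$ on $B_R(0)$ such that:
\[ e_v=e_a \text{ at $a$-correct sites},\qquad |e_a|\leq\tau,\qquad
10\tau\leq e_v\leq C\tau\text{ at defects} \]
where $e_a$ is a constant. In particular $H=\sum_ve_v$.
\end{prop}

\begin{proof}
Let $\chi$ be the indicator that $x$ agrees with no ground state on $B_p(0)$. Write
$\langle\cdot\rangle_m$ for the average of translates over $B_m(0)$. By compactness
there are $m$ and $\rho_1>0$ with $\langle h^0\rangle_m\geq\rho_1\chi$. Let
$R=m+p+r_0$ and:
\[ e^0=\langle h^0\rangle_m-\rho_1\chi+\rho_1\langle\chi\rangle_{R-p} \]
If $0$ is correct then $e^0=0$. If $\langle\chi\rangle_{R-p}=0$, the ground states
seen on neighbouring balls of radius $p$ coincide, so that $0$ is correct. Hence
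$e^0\geq11\rho$ at a defect, where $11\rho=\rho_1/|B_{R-p}|$. Take
$e=(e^0+\bar u)/T$, with $\bar u$ the average of the translates of $u$ over $[0,p)^d$.
\end{proof}

\subsubsection{Contours.}

Two sites are adjacent when their distance is one, and connectedness always refers
to this relation. Two sets are apart when their distance is at least two. The rim of
$A$ is the set of sites of $A$ adjacent to $A^c$. The hull $\bar A$ of a finite
$A\subseteq\Z^d$ is the complement of the infinite component of $A^c$, so that
$\rim\bar A\subseteq A$. A finite connected set equal to its hull is solid.

If $A$ and $A^c$ are both connected, then so are their rims \cite{Timar}. We shall
use the following standard consequences. Finite connected sets that are apart have
hulls that are nested or apart. A union of solid sets which are pairwise apart is
its own hull. Finally, at most $C^n$ solid sets containing a given site have a rim
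of $n$ sites, and their diameter is less than $n$.

A contour of $x$ is a connected component of its set of defects. If $\gamma$ is a
finite contour, the rim of each component of $\gamma^c$ is connected and made of
correct sites. It therefore carries a single label.

\subsubsection{Islands.}

Fix $a\in\G$ and let $x$ agree with $a$ outside a finite set. The support of $x$ is
the set where they differ. We denote by $D(x)$ its $R$-neighbourhood, which is the
set of sites that are not $a$-correct, and by $M(x)$ the hull of $D(x)$. The
components of $M(x)$ are the islands of $x$. An island $I$ is solid and its rim
lies in one contour, the outer contour of $I$, whose hull is $I$. We write $x|_A$
for the configuration equal to $x$ on $A$ and to $a$ elsewhere.

The map $x\mapsto(x|_I)_I$ identifies such configurations with the families of
one-island configurations whose islands are pairwise apart. With
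$\mathbf1=(1,\dots,1)$, the first site of $M(x)$ is the first site of the support
shifted by $-R\mathbf 1$. Therefore:
\begin{equation}\label{eq:past}
x=a\text{ on }\{w<t\}\quad\Longleftrightarrow\quad M(x)\subseteq\{w\geq t-R\mathbf1\}
\end{equation}

\subsection{Stabilised Phases}

A ground state need not give rise to a stable phase. Following Pirogov and Sinai
\cite{PS}, we stabilise it by charging the volume of its islands. Given
$\delta_a\geq0$ and a finite $V\subseteq\Z^d$, put:
\[ W_a(x)=\exp\Big(-\sum_v\big(e_v(x)-e_a\big)-\delta_a|M(x)|\Big),\qquad
Z_a(V)=\sum_{M(x)\subseteq V}W_a(x) \]
The weight $W_a$ is multiplicative over islands. Let $\pi^a_V$ be the probability
$W_a/Z_a(V)$ on $\{x:M(x)\subseteq V\}$. The next statement is a form of the
Pirogov--Sinai theorem. We include a proof, by the truncation method of Zahradn\'ik
\cite{Zahradnik}, in order to have it in exactly these terms.

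\begin{prop}\label{prop:PS}
For $\tau$ large enough there are numbers $\delta_a\in[0,3\tau]$, at least one of
which is zero, and $p$-periodic functions $s_a:\Z^d\to[-1,1]$ of mean
$\bar s_a=e_a-\delta_a-f$, such that for all finite sets $V$ and $A$:
\begin{enumerate}
\item[(i)] $\pi^a_V(A\subseteq\rim M)\leq\e^{-\tau|A|}$,
\item[(ii)] $Z_a(V)\leq\e^{|A|}\,Z_a(V\setminus A)$,
\item[(iii)] $|s_a(v,V)-s_a(v)|\leq\e^{-\tau\dist(v,V^c)}$ for every site $v$, where
\[ s_a(v,V)=\ln Z_a(V\cap\{w\geq v\})-\ln Z_a(V\cap\{w>v\}) \]
\end{enumerate}
\end{prop}

\begin{proof}
Call polymer any finite connected set $\gamma$, and suppose given $p$-periodic
weights $0\leq\omega(\gamma)\leq\e^{-2\tau|\gamma|}$. Let $\Xi(V)$ be the sum of
$\prod\omega(\gamma)$ over families of polymers which are pairwise apart and have
their hulls in $V$. For large $\tau$ the cluster expansion converges \cite{KP}.
Grouping clusters according to the union $Y$ of their hulls, it reads:
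\[ \ln\Xi(V)=\sum_{Y\subseteq V}\phi(Y),\qquad
\sum_{Y\ni v}|\phi(Y)|\,\e^{\tau\diam Y}\leq1 \]
Thus $\Xi$ satisfies (ii) and (iii), with $s(v)$ the sum of $\phi(Y)$ over the sets
whose first site is $v$. The mean $\bar s$ is continuous for pointwise convergence
of the weights. Summing (iii) over $V$ gives:
\begin{equation}\label{eq:surface}
\big|\ln\Xi(V)-\bar s\,|V|\big|\leq C\,|\rim V|
\end{equation}
Given polymers are all present with probability at most the product of their
weights. The probability that the polymers cover $A$ is therefore at most:
\begin{equation}\label{eq:cover}
\e^{-3\tau|A|/2}\prod_{\gamma\cap A\neq\emptyset}\big(1+\e^{-\tau|\gamma|/2}\big)
\leq\e^{-\tau|A|}
\end{equation}

Let $Z^*_a(\gamma)$ be the sum of $\exp(-\sum_v(e_v-e_a))$ over the one-island
configurations with outer contour $\gamma$. Let $\gamma^\circ$ be the set of sites
of $\bar\gamma$ apart from $\gamma$. For $\delta\in[0,3\tau]^\G$, define by
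induction on $|\bar\gamma|$:
\[ \omega_a(\gamma)=\min\Big\{\e^{-2\tau|\gamma|},\
\frac{\e^{-\delta_a|\bar\gamma|}\,Z^*_a(\gamma)}{\Xi_a(\gamma^\circ)}\Big\} \]
Put $f^*=\min_b(e_b-\bar s_b)$. The map $\delta\mapsto(e_a-\bar s_a-f^*)_a$ sends
$[0,3\tau]^\G$ continuously to itself, and we choose a fixed point by Brouwer's theorem.

We show by induction on $|\bar\gamma|$ that the minimum is always given by its
second term. If this holds for all polymers with hull in $V$, then
$Z_a(V)=\Xi_a(V)$, by summing first over the polymers enclosed by the external ones.
Consider a configuration counted in $Z^*_a(\gamma)$, and a finite component $A$ of
$\gamma^c$ whose rim has label $b$. The restriction of the configuration to $A$,
extended by $b$, has its islands in $A$ and has the same energies on $A$. By
induction and \eqref{eq:surface}, the sum of $\exp(-\sum_{v\in A}e_v)$ over these
restrictions is at most:
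\[ \e^{(\delta_b-e_b)|A|}\,\Xi_b(A)\leq\e^{-f^*|A|+C|\rim A|} \]
There are at most $C^{|\gamma|}$ choices for the labels and for the spins on $\gamma$.
Hence:
\[ Z^*_a(\gamma)\leq\e^{(e_a-f^*)|\bar\gamma|-(10\tau-f^*-C)|\gamma|},\qquad
\Xi_a(\gamma^\circ)\geq\e^{\bar s_a|\bar\gamma|-C|\gamma|} \]
The volume terms cancel because $\delta_a=e_a-\bar s_a-f^*$. As $f^*\leq\tau+1$,
the second term of the minimum is at most $\e^{-(9\tau-C)|\gamma|}$, which completes
the induction.

So $Z_a=\Xi_a$, and outer contours are distributed as external polymers. This gives
(ii) and (iii), and (i) follows from \eqref{eq:cover}. If $\delta_a=0$ and $V$ is a
cube, $\e^{-e_a|V|}Z_a(V)$ is an ordinary partition function with boundary condition
$a$. By \eqref{eq:surface} we get $f^*=f$.
\end{proof}

\subsection{Conditional Probabilities}

In this subsection $a$ is fixed and dropped from the notation.

\subsubsection{Exchange of Islands.}

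Given a site $v$ and two configurations $y,y'$, let $\Cl$ be the hull of the
component of $v$ in $\{v\}\cup M(y)\cup M(y')$. It is solid, each island of $y$ or
$y'$ is contained in $\Cl$ or apart from it, and:
\begin{equation}\label{eq:rim}
\rim\Cl\subseteq\{v\}\cup\rim M(y)\cup\rim M(y')
\end{equation}
Exchanging the spins of $y$ and $y'$ on $\Cl$ exchanges whole islands. This
operation is an involution which preserves $\Cl$ and the product $W(y)W(y')$.

\subsubsection{Sparse Pairs.}

Fix a scale $\ell$ and a density $\theta<1/2$. A probe is a connected set of at most
$2\ell$ sites and of diameter at least $\ell$. We call $(V,x)$ a sparse pair if $V$
is finite, $M(x)\subseteq V$, and the contours of $x$ meeting any given probe have
total size at most $\theta\ell$. The islands of $x$ then have diameter less than
$\ell$, and removing some of them leaves a sparse pair.

Let $A$ be any finite connected set of diameter at least $\ell$. Cut a walk around
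a spanning tree of $A$ into pieces of at most $\ell$ sites, and extend each piece by
a segment. This covers $A$ by at most $3|A|/\ell$ probes, so that:
\begin{equation}\label{eq:sparse}
\text{the contours of $x$ meeting $A$ have total size at most }3\theta|A|
\end{equation}
We write $\pi_V(\,\cdot\mid x_{<v})$ for the law of the spin at $v$, given that all
earlier spins agree with $x$.

\begin{thm}\label{thm:local}
There is $\theta>0$ such that the following holds for all large enough $\tau$ and
$\ell$, with $\eps=\e^{-\tau\ell/2}$. If two sparse pairs $(V,x)$ and $(V',x')$
satisfy $V\cap B_\ell(v)=V'\cap B_\ell(v)$ and $x=x'$ on $P_\ell(v)$, then:
\[ \pi_{V'}(x_v\mid x'_{<v})\;\geq\;(1-\eps)\,\pi_V(x_v\mid x_{<v}) \]
\end{thm}

\begin{proof}
Draw $y$ and $y'$ independently from $\pi_V$ and $\pi_{V'}$, conditioned to agree
with $x$ and $x'$ before $v$. On the event $\Cl\subseteq B_\ell(v)$, the exchange
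respects both domains and both conditionings. It follows that:
\[ \Pb\big(y_v=x_v,\ \Cl\subseteq B_\ell(v)\big)\leq\Pb(y'_v=x_v) \]
It is thus enough to prove that $\Pb(\Cl\not\subseteq B_\ell(v)\mid y_v=x_v)\leq\eps$.
We work under this further conditioning. Each copy is now conditioned before a site
$t$, equal to $v$ or to its successor, and in both cases $t_1=v_1$.

Fix a possible value $\Lambda\not\subseteq B_\ell(v)$ of $\Cl$, and let
$n=|\rim\Lambda|>\ell$. We treat the copy $y$, the other being similar. Constants
do not depend on $\theta$ in this proof.

\smallskip\noindent{\it The sites affected by the past.}
Let $J$ be the slab $\{|w_1-v_1|\leq R+1\}$. A line in the first direction which
meets a finite set $A$ meets its rim, so that $|A\cap J|\leq C|\rim A|$. The set
$\rim\Lambda\cup(\Lambda\cap J)$ therefore has at most $Cn$ sites. It is connected,
as one sees by moving in the second direction, and its diameter exceeds $\ell$.
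An island of $x$ which meets it must then meet it along the island's rim.
By \eqref{eq:sparse}, the set
\[ K=\big(M(x)\cap\Lambda\cap J\big)\cup\{\text{defects of $x$ on }\rim\Lambda\} \]
has at most $C\theta n$ sites.

\smallskip\noindent{\it Removing the past.}
Condition on the event that each island of $y$ is contained in $\Lambda$ or apart
from it. This event contains $\{\Cl=\Lambda\}$. Write $y|_\Lambda=\xi\vee z$ for the
splitting of $y|_\Lambda$ into its fixed part $\xi=x|_{\Lambda\cap\{w<t\}}$ and its
random part $z=y|_{\Lambda\cap\{w\geq t\}}$. The law of $z$ is proportional to
$W(\xi\vee z)$, under the constraint $M(\xi\vee z)\subseteq V\cap\Lambda$.
By \eqref{eq:past}, $M(z)$ lies in:
\[ U=V\cap\Lambda\cap\{w\geq t-R\mathbf1\} \]
We also have $M(\xi)\subseteq M(x)\cap\{w_1\leq v_1+R\}$, hence
$M(\xi)\cap M(z)\subseteq K$. The energies $e_w-e_a$ of $\xi$ and $z$ add up outside
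$D(\xi)\cap D(z)$, and $M(\xi\vee z)\supseteq M(\xi)\cup M(z)$. This gives:
\[ W(\xi\vee z)\leq\e^{C\tau|K|}\,W(\xi)\,W(z) \]
On the other hand, every $z$ with $M(z)\subseteq U\setminus J$ has its islands apart
from those of $\xi$. It is allowed, with weight $W(\xi)W(z)$. By (ii), the
normalising constant is at least $W(\xi)Z(U)\e^{-Cn}$. So the law of $z$ is bounded
above by $\e^{C(\theta\tau+1)n}\,\pi_U$.

\smallskip\noindent{\it Covering the rim.}
Let $w\in\rim\Lambda\cap\rim M(y)$. It is a defect of $y$, and lies in
$D(z)\cup D(\xi)$. If $w\in D(z)$, then $w\in\rim M(z)$ because
$M(z)\subseteq\Lambda$. If $w\in D(\xi)\cap J$, then $w\in K$. If
$w\in D(\xi)\setminus J$, then $x=y$ on $B_R(w)$, so $w$ is a defect of $x$ and again
$w\in K$.

By \eqref{eq:rim}, the event $\Cl=\Lambda$ therefore forces
$\rim M(z)\cup\rim M(z')$ to cover the fixed set
$\rim\Lambda\setminus(K\cup K'\cup\{v\})$. Sum over the ways to split this set in
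two, and apply (i) to $\pi_U$ and $\pi_{U'}$. We obtain:
\[ \Pb(\Cl=\Lambda)\leq\exp\big(-\tau(n-1)+C(\theta\tau+1)n\big) \]
Choose $\theta$ so that $C\theta\leq1/8$. Summing over the at most $C^n$ choices of
$\Lambda$, and then over $n>\ell$, gives at most $\eps$ for large $\tau$ and $\ell$.
\end{proof}

The value of $\theta$ is fixed from now on.

\subsubsection{Local Costs.}

For a sparse pair, let $G_v(V,x)=-\ln\pi_V(x_v\mid x_{<v})$. We define the local
cost of $x$ at $v$ as:
\[ g_v(V,x)=-\ln(1-\eps)+\inf G_v(V',x') \]
where the infimum runs over the sparse pairs with $V'\cap B_\ell(v)=V\cap B_\ell(v)$
and $x'=x$ on $P_\ell(v)\cup\{v\}$. It depends only on these local data.

\begin{corollary}\label{cor:cost}
We have $0\leq G_v\leq g_v\leq G_v+2\eps$. Given $V\cap B_\ell(v)$ and $x_{P_\ell(v)}$,
the sum of $\e^{-g_v}$ over the values of $x_v$ that occur in sparse pairs is at most $1$.
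\end{corollary}

\begin{proof}
Theorem \ref{thm:local} gives $\e^{-g_v(V,x)}\leq\pi_{V''}(x_v\mid x''_{<v})$ for any
sparse pair $(V'',x'')$ with the same local domain and local past. Taking $(V,x)$
itself gives $G_v\leq g_v$, and keeping $(V'',x'')$ fixed while $x_v$ varies gives
the bound on the sum. The upper bound on $g_v$ follows from the definition.
\end{proof}

\section{Accuracy of the Approximations}

\subsection{A Lower Bound on All Consistent Fields}

Let $\ell=\lfloor L/C_0\rfloor$, and assume $L$ so large that $\ell\geq2R$. Each object
below is determined by the spins within distance $C\ell$ of its location. We take the
constant $C_0$ large enough for all of them to be local, and for $r\geq30\ell$.

\subsubsection{Revealed Contours.}

Cut $\Om$ into a grid of blocks with sides between $10\ell$ and $20\ell$. Colour the
blocks with $3^d$ colours so that adjacent ones differ. Assign each probe of $\Om$ to
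a block that it meets, and fix an order on the probes which lists them colour by
colour. Given $x\in E^\Om$, we reveal some of its contours as follows.
\begin{enumerate}
\item Reveal every contour of diameter at least $\ell$.
\item Go through the probes in order. If the unrevealed contours meeting the current
probe have total size greater than $\theta\ell$, reveal them all and mark the probe.
\end{enumerate}
In step 2, a probe only affects contours within distance $3\ell$ of its block.
Distinct blocks of one colour therefore do not interact, and the outcome at any site
is determined by the spins within distance $C\ell$.

Let $\eta$ be the union of the revealed contours, and $\hat\eta$ the union of $\eta$
and the marked probes. Every component of $\hat\eta$ has diameter at least $\ell$.
A marked probe has at most $2\ell$ sites and reveals more than $\theta\ell$ sites,
and each site is revealed at most once. These inequalities are local, so that for
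every $q\in\Gamma$:
\begin{equation}\label{eq:hat}
\E|\hat\eta|\leq(1+2/\theta)\,\E|\eta|
\end{equation}

\subsubsection{Labels.}

Unrevealed contours lift to $\Z^d$ and have hulls. These hulls do not meet $\eta$.
Indeed, a revealed contour enclosed by an unrevealed contour $\gamma$ would have been
revealed by a probe. That probe is too long to stay in $\bar\gamma$, so it would have
met and revealed $\gamma$.

Call islands of $x$ the maximal hulls of unrevealed contours. They are pairwise
apart. We define a field $\sigma$ with values in $E\sqcup\G$. On $\eta$ we put
$\sigma_v=x_v$. On an island, $\sigma$ is the label of the correct sites surrounding
it. All other sites are correct and keep their own label. Adjacent sites outside
$\eta$ have the same value of $\sigma$.

Let $V_a=\{v\notin\eta:\sigma_v=a\}$, and let $x^a$ equal $x$ on $V_a$ and $a$
elsewhere. Consider an island $I\subseteq V_a$. If $v\in I$ and $w\notin I$ are within
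distance $R$, a shortest path between them contains an $a$-correct site, so that $x$
agrees with $a$ at both. Hence $x|_I$ is a one-island configuration with island $I$,
and has the same energies and contours on $I$ as $x$.

After step 2, the unrevealed contours meeting any probe have total size at most
$\theta\ell$. Restrict $V_a$ to a ball of radius at most $4\ell$, keep any family of
islands of $x^a$ contained in that ball, and lift to $\Z^d$. The result is a sparse
pair. The local costs $g^a_v(V_a,x^a)$ are thus well defined on the torus, and remain
so when islands are removed from $x^a$.

We first show that conditioning on $\sigma$ costs little.

\begin{prop}\label{prop:labels}
For $\tau$ and $\ell$ large enough, every $q\in\Gamma$ satisfies:
\[ \sum_vS\big(x_v\mid x_{P_r(v)}\big)\leq
\sum_vS\big(x_v\mid x_{P_\ell(v)},\sigma_{B_\ell(v)}\big)
+\tau\,\E|\eta|+|\Om|\,\e^{-c\tau\ell} \]
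\end{prop}

\begin{proof}
Let $Q$ be a block, and $Q'\subseteq Q''$ its neighbourhoods of radius $3\ell$ and
$4\ell$, ordered through a lift to $\Z^d$. For $v\in Q'$ let $A_v=\{w\in Q':w<v\}$.
When $v\in Q$ we have $P_\ell(v)\subseteq A_v\subseteq P_r(v)$, so that:
\[ S\big(x_v\mid x_{P_r(v)}\big)\leq
S\big(x_v\mid x_{P_\ell(v)},\sigma_{B_\ell(v)}\big)
+\mathcal I\big(x_v;\sigma_{Q'}\mid x_{A_v}\big) \]
where $\mathcal I$ denotes conditional mutual information. Let $v_0$ be the first site
of $Q$. By the chain rule, the last terms add up to at most
$S(\sigma_{Q'}\mid x_{A_{v_0}})$.

Let $Y$ be the union of the components of $\hat\eta\cap Q''$ that meet $Q'$. Each of
them has at least $\ell$ sites. If $Y\neq\emptyset$, then $\sigma_{Q'}$ is determined
by its values on $Y$ and on adjacent sites, which leaves at most $C^{|Y|}$ possibilities.

If $Y=\emptyset$, then $\sigma$ is constant on $Q'$, and its value $a$ is determined
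by $x_{A_{v_0}}$.\footnote{Without this observation each block would cost $\ln|\G|$,
and the final error would only be polynomially small in $L$.} To see this, fix a
segment of $\ell+1$ sites whose $R$-neighbourhood lies in $A_{v_0}$. It is a probe,
and it meets the outer contour of each island that it meets. The islands thus cover
at most $\theta\ell$ of its sites, so that most of its sites are $a$-correct.

It follows that $S(\sigma_{Q'}\mid x_{A_{v_0}})\leq S(Y)+C\,\E|Y|$. For large $\lambda$,
the Gibbs inequality gives:
\[ S(Y)\leq\lambda\,\E|Y|+\ln\sum_Y\e^{-\lambda|Y|}
\leq\lambda\,\E|Y|+|Q''|\sum_{n\geq\ell}\big(C\e^{-\lambda}\big)^n \]
Each site lies in at most $3^d$ of the sets $Q''$. Sum over blocks, use
\eqref{eq:hat}, and take $\lambda$ to be a small enough multiple of $\tau$ that
$3^d(1+2/\theta)(\lambda+C)\leq\tau$.
\end{proof}

\subsubsection{Transport of Costs.}

The cost of an island is spread over all the sites that see it. We gather it by
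a flux, which a consistent field does not detect.

\begin{prop}\label{prop:transport}
For $\tau$ and $\ell$ large enough, every $q\in\Gamma$ satisfies:
\[ \sum_vS\big(x_v\mid x_{P_\ell(v)},\sigma_{B_\ell(v)}\big)\leq
\E\sum_{v\notin\eta}(e_v-f)+C\,\E|\eta|+|\Om|\,\e^{-c\tau\ell} \]
\end{prop}

\begin{proof}
If $v\in\eta$, the conditioning determines $x_v$. If $v\in V_a$, it determines
$V_a\cap B_\ell(v)$ and the spins of $x^a$ on $P_\ell(v)$. By corollary
\ref{cor:cost} and the Gibbs inequality, and since costs are non-negative:
\begin{equation}\label{eq:code}
S\big(x_v\mid x_{P_\ell(v)},\sigma_{B_\ell(v)}\big)\leq\sum_{a\in\G}\E\,g^a_v(V_a,x^a)
\end{equation}

Fix $a$. Enumerate the sites of $\Om$ as $w_1,w_2,\dots$ and anchor each island at its
first site in this list. Let $x^{a,j}$ keep only the islands of $x^a$ anchored at
$w_1,\dots,w_j$. We define the flux from $v$ to $w_j$ by:
\[ \varphi_{vj}=g^a_v(V_a,x^{a,j})-g^a_v(V_a,x^{a,j-1}) \]
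It is local, it vanishes unless $|v-w_j|\leq2\ell$, and:
\[ \sum_j\varphi_{vj}=g^a_v(V_a,x^a)-g^a_v(V_a,a) \]
The total flux into $w_j$ is zero unless an island $I\subseteq V_a$ is anchored there.
In that case let $B=B_{4\ell}(w_j)$. Replace $V_a$ by $V=V_a\cap B$ and discard the
islands not contained in $B$. This changes no $\varphi_{vj}$. We obtain two sparse
pairs $(V,y)$ and $(V,y^-)$ which differ by the island $I$. The exact costs satisfy
$\sum_{v\in B}G_v(V,y)=-\ln\pi^a_V(y)$, and similarly for $y^-$. By corollary
\ref{cor:cost}:
\begin{align*}
\sum_v\varphi_{vj}&\leq-\ln\frac{\pi^a_V(y)}{\pi^a_V(y^-)}+2\eps|B|\\
&=\sum_{v\in I}(e_v-e_a+\delta_a)+2\eps|B|
\end{align*}
This inequality is local. On the sites of $V_a$ outside islands, $e_v-e_a+\delta_a$
equals $\delta_a\geq0$. Integrating and summing over $j$ therefore gives:
\begin{equation}\label{eq:flux}
\sum_v\E\,g^a_v(V_a,x^a)\leq\sum_v\E\,g^a_v(V_a,a)
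+\E\sum_{v\in V_a}(e_v-e_a+\delta_a)+C\ell^d\eps\,|\Om|
\end{equation}

It remains to bound the cost of the ground state. Let $v'=v-R\mathbf1$. By
\eqref{eq:past} and corollary \ref{cor:cost}:
\[ g^a_v(V_a,a)\leq s_a\big(v',V_a\cap B_\ell(v)\big)+2\eps \]
The first term on the right vanishes if $v'\notin V_a$. If $v'\in V_a$, any nearest
site of $V_a^c$ lies in $\eta$, so (iii) bounds this term by:
\[ s_a(v')+\sum_{w\in\eta\cap B_\ell(v')}\e^{-\tau|v'-w|}+\e^{-\tau(\ell-R)} \]
Tile $\Om$ by cubes of side $p$. The sum of $s_a-\bar s_a$ over the sites of $V_a$ in
one cube is bounded, and vanishes unless the cube meets $\eta$. Hence:
\begin{equation}\label{eq:vacuum}
\sum_v\E\,g^a_v(V_a,a)\leq\bar s_a\,\E|V_a|+C\,\E|\eta|+|\Om|\,\e^{-c\tau\ell}
\end{equation}
We conclude from \eqref{eq:code}, \eqref{eq:flux} and \eqref{eq:vacuum}, since
$\bar s_a+\delta_a-e_a=-f$ for every $a$.
\end{proof}

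\subsubsection{Markov Free Energy.}

\begin{thm}\label{thm:markov}
Let $d\geq2$, and let $h^0$ be an observable on $B_{r_0}(0)$ satisfying (H). There are
positive constants $T_0,\rho,L_0,c$ with the following property. For every
$T\leq T_0$, every observable $u$ on $B_{r_0}(0)$ with $\|u\|_\infty\leq\rho$, every
$L\geq L_0$ and every multiple $N\geq3L$ of $p$, the energy $h=(h^0+u)/T$ satisfies:
\[ f-\e^{-cL/T}\;\leq\;\frac1{|\Om|}\min_\Gamma\Fm\;\leq\;f \]
\end{thm}

\begin{proof}
The sites of $\eta$ are defects, where $e_v-f\geq9\tau-1$. Propositions
\ref{prop:labels} and \ref{prop:transport} give, for every $q\in\Gamma$:
\[ \Fm(q)-f|\Om|\geq(8\tau-C)\,\E|\eta|-2|\Om|\,\e^{-c\tau\ell} \]
This proves the lower bound.

For the upper bound, let $\mu$ be any $p$-periodic Gibbs state on $\Z^d$. Its
marginals on boxes define a field in $\Gamma$, again denoted by $\mu$. By the chain
rule on large cubes, its entropy per site is at most the average of
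$S(x_v\mid x_{P_r(v)})$ over a period. By the variational principle \cite{Georgii},
its free energy per site is $f$. Hence:
\begin{equation}\label{eq:upper}
\Fm(\mu)\leq f|\Om|
\end{equation}
which completes the proof.
\end{proof}

\subsection{Bethe--Kikuchi Free Energy}

\subsubsection{Pure Phases.}

Choose $a$ with $\delta_a=0$. For a cube $V$, the measure $\pi^a_V$ is an ordinary
Gibbs distribution with boundary condition $a$. As $V$ grows to $\Z^d$, the cluster
expansion shows that it converges to a $p$-periodic Gibbs state $\mu$, the pure phase
associated to $a$ \cite{PS}.

\begin{prop}\label{prop:pure}
For $\tau$ and $L$ large enough, $|\Fb(\mu)-\Fm(\mu)|\leq|\Om|\,\e^{-c\tau L}$.
\end{prop}

\begin{proof}
Let $\alpha$ be a region, lifted to $\Z^d$, and let $v\in\alpha$. Put
$A=\alpha\cap P_r(v)$, and let $O$ be the set of other sites of $\alpha$ before $v$.
Note that $O$ does not meet $B_r(v)$.

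Draw $y$ and $y'$, each of law $\pi^a_V$, equal on $A$ and independent given their
common restriction to $A$. Their joint weight is $\pi^a_V(y)\pi^a_V(y')/\pi^a_V(y_A)$,
and the exchange on $\Cl$ preserves it. If $\rim\Cl$ has $n$ sites, then by
\eqref{eq:rim} at least $(n-1)/2$ of them lie in $\rim M(y)$, or that many lie in
$\rim M(y')$. Applying (i) to each copy separately gives:
\[ \Pb\big(\Cl\not\subseteq B_r(v)\big)\leq\sum_{n>r}C^n\,2^{n+1}\,\e^{-\tau(n-1)/2}
\leq\e^{-\tau r/3} \]
When $\Cl\subseteq B_r(v)$, the exchange turns $(y_v,y_A,y_O)$ into $(y'_v,y_A,y_O)$.
These two triples are therefore within $\e^{-\tau r/3}$ in total variation. They take
at most $|E|^{L^d}$ values, so by Fano's inequality their entropies differ by at most
$\e^{-c\tau L}$. Moreover $S(y'_v\mid y_A,y_O)=S(y_v\mid y_A)$. Letting $V$ grow, we
obtain under $\mu$:
\[ \big|S(x_v\mid x_A,x_O)-S(x_v\mid x_A)\big|\leq\e^{-c\tau L} \]

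For a region $\beta\subseteq B_r(v)$, let $\psi_v(\beta)=S(x_v\mid x_{\beta\cap P_r(v)})$
if $v\in\beta$, and $\psi_v(\beta)=0$ otherwise. By the chain rule, $S(x_\alpha)$ differs
from $\sum_v\psi_v(\alpha\cap B_r(v))$ by at most $L^d\e^{-c\tau L}$. Multiply by
$c_\alpha$ and sum over the $2^d|\Om|$ non-empty regions with $c_\alpha\neq0$. Since
$B_r(v)\in X$, formula \eqref{eq:mobius} turns the main term into
$\sum_vS(x_v\mid x_{P_r(v)})$.
\end{proof}

\subsubsection{The Global Minimum.}

\begin{thm}\label{thm:bethe}
Let $d=2$, and let $h^0$ be an observable on $B_{r_0}(0)$ satisfying (H). There are
positive constants $T_0,\rho,L_0,c$ with the following property. For every
$T\leq T_0$, every observable $u$ on $B_{r_0}(0)$ with $\|u\|_\infty\leq\rho$, every
$L\geq L_0$ and every multiple $N\geq3L$ of $p$, the energy $h=(h^0+u)/T$ satisfies:
\[ \Big|\,\frac1{|\Om|}\min_\Gamma\Fb-f\,\Big|\;\leq\;\e^{-cL/T} \]
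The same holds when the minimum is restricted to $p$-periodic fields.
\end{thm}

\begin{proof}
The lower bound follows from proposition \ref{prop:compare} and theorem
\ref{thm:markov}. The upper bound follows from proposition \ref{prop:pure} and
\eqref{eq:upper}, applied to the periodic field $\mu$.
\end{proof}

In particular, however many fixed points Belief Propagation has on these regions,
none has a free energy per site below $f-\e^{-cL/T}$.

Absence of frustration, up to a boundary, is necessary for such a bound. Suppose that
it holds for some energy $h^0$, with $u=0$, fixed $L$ and $N$, and all small $T$.
Multiplying by $T$ and letting $T\to0$ shows that $\min_\Gamma\E\sum_vh^0_v$ equals
$|\Om|$ times the ground state energy per site. By linear programming duality, $h^0$ is
then homologous to a family of local observables whose separate minima add up to that
energy.

\subsection{Phase Diagrams}

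\subsubsection{Equations of State.}

Fix $T$. The exact equation of state is the set $\mathcal S$ of pairs $(u,\nu)$, where
$\nu$ is the marginal on $B_{r_0}(0)$ of a translation invariant Gibbs state of
$(h^0+u)/T$. A field $q\in\Gamma$ has a mean marginal, the average over $v$ of its
marginals on $B_{r_0}(v)$. The approximate equation of state $\mathcal S_L$ is the set
of pairs $(u,\nu)$, where $\nu$ is a convex combination of mean marginals of minimisers
of $\Fb$.\footnote{Taking convex combinations is the usual common tangent construction.
The radius $r_0$ may be chosen as large as desired, at the price of changing the constants.}

\begin{corollary}\label{cor:diagram}
Under the assumptions of theorem \ref{thm:bethe}, and after adjusting the constants,
every point of $\mathcal S$ or $\mathcal S_L$ with $\|u\|_\infty\leq\rho/2$ lies within
distance $\e^{-cL/T}$ of the other set. The same holds for all $d\geq2$ with $\Fm$ in
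place of $\Fb$.
\end{corollary}

\begin{proof}
The functions $u\mapsto Tf$ and $u\mapsto T\min\Fb/|\Om|$ are minima of affine functions
over compact sets of states. They are concave, and the graphs of their
superdifferentials are $\mathcal S$ and $\mathcal S_L$. Call them $\Phi$ and $\Psi$, in
either order. They differ by at most $\kappa=T\e^{-cL/T}$ on $\{\|u\|_\infty\leq\rho\}$.

We use the argument of Br\o ndsted and Rockafellar \cite{BR}. Let $\nu$ be a supergradient
of $\Phi$ at $u$, and let $u'$ maximise on $\{\|u'\|_\infty\leq\rho\}$ the function:
\[ \Psi(u')-\langle\nu,u'-u\rangle-\tfrac12\|u'-u\|_2^2 \]
Its value at $u$ is at least $\Phi(u)-\kappa$, and its value at $u'$ is at most
$\Phi(u)+\kappa-\frac12\|u'-u\|_2^2$. Hence $\|u'-u\|_2\leq2\sqrt\kappa$. The maximiser is
then interior, and $\nu+(u'-u)$ is a supergradient of $\Psi$ at $u'$. The proof for $\Fm$
is identical.
\end{proof}

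\subsubsection{The Total Error.}

As the error per site is exponentially small, we can also identify the error on the
whole torus. Let $k$ be the number of extremal periodic Gibbs states of $h$. Under the
bounds of proposition \ref{prop:energy}, for small enough $T$ and fixed $u$, it is known
that:
\[ Z_\Om\,\e^{f|\Om|}\longrightarrow k \]
as $N\to\infty$ along multiples of $p$. The limit is the number of stable phases by
\cite{BI,BK}, and these are all the extremal periodic Gibbs states by \cite{Zahradnik}.

\begin{corollary}\label{cor:total}
Let $d=2$, assume (H), and fix $T$ small enough and $\|u\|_\infty\leq\rho$. If $N\to\infty$
along multiples of $p$, with $L\leq N/3$ and $L/\ln N\to\infty$, then:
\[ \min_\Gamma\Fb+\ln Z_\Om\longrightarrow\ln k \]
\end{corollary}

\begin{proof}
By theorem \ref{thm:bethe}, $\big|\min\Fb-f|\Om|\big|\leq N^2\e^{-cL/T}$, which tends to zero.
\end{proof}

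In this regime the total error of the approximation thus vanishes exactly when there is a
single pure phase. At coexistence, it misses only the entropy of one global choice among
the $k$ phases.

\end{document}
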